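# THE MATRIX SIZE NEEDED TO RELAX THE CUBIC SPHERICAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a cubic form on unit spheres can be bounded by a semidefinite relaxation whose blocks have order at most $b$. The relaxation may use arbitrary auxiliary variables, but its constraints must not depend on the tensor. For Gaussian $n\times n\times n$ tensors and polynomially many blocks, we determine the best ratio of the expected bound to the expected optimum, up to logarithmic factors. It is $n/\sqrt b$ for $2\le b\le n$, and $n^{3/4}/b^{1/4}$ for $n\le b\le n^2$. In the first range the same formula gives the best worst-case ratio. Thus the singular value bound of Zhang, Qi and Ye is optimal, up to logarithms, for the block size that it uses. We then show that a relaxation with $m$ blocks and ratio $1+\epsilon$ requires $b+\log m=\Omega(\min\{n,1/\epsilon\})$. This follows from a sharp theorem on the positive semidefinite cone: approximating its trace-one section within a constant factor requires either a block of order $\Omega(n)$ or $e^{\Omega(n)}$ blocks. The previous bound on the number of blocks was $\exp(\Omega(\min\{\sqrt n,n/b\}))$.

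## 1. Introduction

The cubic three-spherical optimization problem is

$$
(1.1)\qquad \min\ \mathcal Cxyz=\sum_{i=1}^n\sum_{j=1}^p\sum_{k=1}^q c_{ijk}x_iy_jz_k\qquad \text{s.t.}\quad \|x\|=\|y\|=\|z\|=1 .
$$

We assume $2\le n\le p\le q$ and put $N=npq$. The optimal value is $-\|\mathcal C\|$, where $\|\mathcal C\|$ is the spectral norm. The two-spherical and one-spherical problems are the versions with $x=y$ and with $x=y=z$.

Zhang, Qi and Ye [24] showed that (1.1) is NP-hard. They approximated it within $\sqrt n$ by the largest singular values of the slices of $\mathcal C$ (see also [12]). They also rewrote it as a bi-quadratic problem, whose standard relaxation [17] uses a matrix of order $np$. Later methods based on slices reach the ratio $O(\sqrt{n/\log n})$ [11, 21]. For Gaussian tensors with $n=p=q$, matrices of order about $n^2$ do much better and reach $n^{1/4}$ up to logarithms [13].

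The order of the largest block is a main obstacle to solving a semidefinite program. It is therefore natural to ask whether a better design, with many small blocks and extra variables, could give the stronger bound at the cost of the weaker one.

Lower bounds for a fixed block size were studied by Fawzi and Parrilo [6], following work on linear programs such as [3]. The closest results concern matrices rather than tensors. Fawzi [5] proved that a linear program approximating the trace-one positive semidefinite matrices of order $n$ within a constant factor has size $\exp(\Omega(\sqrt n))$. Size $\exp(O(n))$ suffices [1]. Song and Parrilo [22] extended the lower bound to $\exp(\Omega(\min\{\sqrt n,n/b\}))$ blocks of order $b$. Both papers also treat approximation in Gaussian width.

For forms on the sphere, Ghosh [7] gives gaps for linear programs, and [20] gives lower bounds for the sum of squares hierarchy. Lower bounds for general semidefinite relaxations of constraint satisfaction problems are in [14, 15].

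**Contributions.** First, we prove a lower bound for every relaxation of (1.1) with $m$ blocks of order at most $b$. Its exponent changes at $b=q$. The range $b\le q$ is a tensor analogue of the width bounds in [5, 22], while the range $b>q$ needs a second-order argument. The model is set up in Section 2 and the bound is proved in Section 3.

Next, in Section 4, we give matching relaxations. For $n=p=q$ and polynomially many blocks, the best ratios on Gaussian tensors are as follows, up to logarithmic factors.

| Order of the blocks | Best ratio | Attained by |
|---|---|---|
| $2\le b\le n$ | $n/\sqrt b$ (also in the worst case) | pieces of slices |
| $b=n+1$ | $\sqrt n$ (also in the worst case) | the bound of [24, Theorem 5.1] |
| $n\le b\le n^2$ | $n^{3/4}/b^{1/4}$ | bi-quadratic relaxations of subtensors |

Last, in Section 5, we treat high accuracy. We determine, up to absolute constants, the trade-off between $b$, $\log m$ and the accuracy in approximating the positive semidefinite cone, apart from a polynomial factor in $m$. This closes the gap left in [5, 22] for constant-factor approximation.

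All these results are unconditional. They concern relaxations with fixed constraints, not arbitrary algorithms. For $b>p+1$ our lower bound holds in the worst case, but we match it only on Gaussian tensors and only for $b\le np$.

## 2. Relaxations with small blocks and their factorizations

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm.

**Definition 2.1.** A convex set $K$ has *type $(m,b)$* if it is an affine image of an affine section of a product of at most $m$ positive semidefinite cones, each of order at most $b$.

Such a set $K\subseteq\mathbb R^{n\times p\times q}$ is a *relaxation* of (1.1) if it contains $x\otimes y\otimes z$ for all unit vectors $x,y,z$. We write

$$
h_K(\mathcal C)=\sup_{U\in K}\langle \mathcal C,U\rangle,\qquad \rho(K)=\sup_{\mathcal C\ne0}\frac{h_K(\mathcal C)}{\|\mathcal C\|},\qquad w(K)=\mathbb E\,h_K(G),
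$$

where $G$ has independent standard Gaussian entries.

The relaxation bounds (1.1) from below by $-h_K(-\mathcal C)$, and $\rho(K)$ is its worst-case ratio. Linear programs have $b=1$. The Sudakov–Fernique inequality gives $\mathbb E\|G\|\le\sqrt n+\sqrt p+\sqrt q$, and a single fibre gives $\mathbb E\|G\|\ge c\sqrt q$. So the ratio on Gaussian tensors is of order $w(K)/\sqrt q$, and

$$
(2.1)\qquad \rho(K)\ge \frac{w(K)}{3\sqrt q}.
$$

Both of our lower bounds start from the factorization theorem of [8], which we use in the following form.

**Lemma 2.1.** *Let $K$ be nonempty and of type $(m,b)$, and let $g$ be a standard Gaussian vector. Let $M(g,U)$ be affine in $U$ and nonnegative for $U\in K$, with coefficients that are Borel functions of $g$ of polynomial growth. Let $0<\eta<1$.*

*Then there are at most $m+1$ matrix functions $A_i(g)$, of orders at most $b$, with*

$$
\mathbb E A_i=I,\qquad 0\preceq A_i\preceq (3mb/\eta)\,I,
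$$

*and with the following property. If a polynomial $\omega(g)$ satisfies $\mathbb E[A_i\omega]\succeq-\beta I$ for all $i$, then for every $U\in K$ the function $M=M(\cdot,U)$ satisfies*

$$
(2.2)\qquad \mathbb E[M\omega]\ \ge\ -\beta\,\mathbb EM-\eta^{1/4}\,\|M\|_4\,\|\omega-\mathbb E\omega\|_2 .
$$

*Proof.* Pass to the smallest face of the product cone that contains the affine section. The section then has a positive definite point. By strong duality,

$$
M(g,U)=\sum_{i=0}^m\operatorname{tr}\big(\tilde A_i(g)B_i(U)\big),\qquad \tilde A_i(g)\succeq0 .
$$

Here $B_0=1$ is a scalar block and $(B_1(U),\dots,B_m(U))$ is a preimage of $U$. Choosing the dual solution of least norm makes $\tilde A_i$ Borel. Evaluating at the positive definite point shows that $\tilde A_i$ has polynomial growth.

Restrict block $i$ to the range of $\mathbb E\tilde A_i$ and apply a congruence. We may then assume $\mathbb E\tilde A_i=I$, so that $\sum_i\operatorname{tr}B_i(U)=\mathbb EM$.

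Let $\mathcal E$ be the event that $\operatorname{tr}\tilde A_i>2mb/\eta$ for some $i$. By Markov's inequality it has probability at most $\eta$. Put

$$
A_i=\tilde A_i\mathbf 1_{\mathcal E^c}+\mathbb E[\tilde A_i\mathbf 1_{\mathcal E}].
$$

These functions have the stated mean and bounds. Moreover,

$$
\sum_i\operatorname{tr}\big(\mathbb E[A_i\omega]B_i(U)\big)=\mathbb E[M\omega]-\mathbb E\big[M\mathbf 1_{\mathcal E}(\omega-\mathbb E\omega)\big].
$$

The left side is at least $-\beta\,\mathbb EM$. Hölder's inequality now gives (2.2). $\square$

## 3. Lower bound on the quality of a relaxation of (1.1)

Put

$$
\Psi(b)=\sqrt{np}\,\max\big\{(q/b)^{1/2},\,(q/b)^{1/4}\big\},\qquad L=\log(2mbN).
$$

We shall show that $w(K)$ is at least $\Psi(b)$, up to a power of $L$.

We first write a smoothed factor as a sum of squares with small derivatives. Replacing factors by squares of low degree is an idea of Lee, Raghavendra and Steurer [15]. We need an exponentially small remainder, and obtain it by a direct iteration. Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup. It preserves matrix inequalities and multiplies the Hermite component of degree $i$ by $e^{-i\tau}$.

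**Lemma 3.1.** *Let $H\ge1$, and let $A(g)$ satisfy $\mathbb EA=I$ and $0\preceq A\preceq e^HI$. Put $t=\lceil 2H\rceil$, $D=2t^2$ and $c_s=e^H4^{-s}$. There are smooth symmetric matrix functions $f_0,\dots,f_{t-1}$, bounded together with their first two derivatives, such that*

$$
(3.1)\qquad P_1A=\sum_{s<t}c_s\,P_{(t-1-s)/t}(f_s^2)+R,\qquad 0\preceq R\preceq e^{-H}I,
$$

$$
(3.2)\qquad \sum_{s}c_s\mathbb Ef_s^2\preceq I,\qquad \sum_{s,k}c_s\mathbb E(\partial_kf_s)^2\preceq 2DI,\qquad \sum_{s,k,l}c_s\mathbb E(\partial_k\partial_lf_s)^2\preceq2D^2I .
$$

*Proof.* Define

$$
R_0=e^{-H}A,\qquad f_s=P_{1/t}R_s,\qquad R_{s+1}=4(f_s-f_s^2).
$$

By induction all these matrices lie between $0$ and $I$. Iterating $P_{1/t}R_s=f_s^2+R_{s+1}/4$ gives (3.1) with $R=c_tR_t$. Taking expectations gives the first inequality of (3.2).

Fix a unit vector $u$. Let $a_i$ be the squared $L^2$ norm of the degree $i$ component of $R_su$, so that $\sum_ia_i\le1$. For $j=1,2$,

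$$
\mathbb E\|\nabla^j(f_su)\|^2\le\sum_i i^je^{-2i/t}a_i\le D^j\,\mathbb E\|f_su\|^2+4t^4e^{-4t}.
$$

For the last step, split the sum at $i=D$ and use that $i^2e^{-2i/t}$ decreases for $i\ge t$. Now multiply by $c_s$ and sum over $s$. The last terms contribute at most $6t^4e^{-7t/2}\le1$, and (3.2) follows. $\square$

**Theorem 3.1.** *Every relaxation $K$ of (1.1) of type $(m,b)$ satisfies*

$$
w(K)\ge \frac{c\,\Psi(b)}{L^{5/2}},\qquad \rho(K)\ge\frac{c\,\Psi(b)}{\sqrt q\,L^{5/2}} .
$$

*Proof.* By (2.1) it suffices to prove the first inequality. We may assume that $w=w(K)$ is finite. Then $h=h_K$ is finite everywhere, because its domain is a convex cone of full measure. The function $h(G)+h(-G)$ is a norm, so the equivalence of Gaussian moments of a norm gives $\|h\|_4\le Cw$.

Apply Lemma 2.1 to $M(G,U)=h(G)-\langle G,U\rangle$ with $\eta=N^{-4}$. Each factor $A_i$ satisfies the hypotheses of Lemma 3.1 with $H=4L$. In particular $D\le CL^2$.

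*Step 1: the test polynomial.* Let $x,y,z$ be independent uniform sign vectors scaled to unit length, and put $\phi=x\otimes y\otimes z\in\mathbb R^N$. Then $\mathbb E\phi\phi^\top=I/N$. We use

$$
\omega_\theta(G)=1+\theta\langle G,\phi\rangle+\tfrac12\theta^2\langle GG^\top-I,\Sigma\rangle ,
$$

where $G$ is viewed as a vector in $\mathbb R^N$. With $\Sigma=\phi\phi^\top$ this would be the truncated likelihood ratio used in pseudo-calibration [2]. Our choice of $\Sigma$ depends on the block size. Let $c_0\le 1$ be a small absolute constant.

Case 1: $b\le q$. Take $\Sigma=0$ and $\theta=c_0\sqrt{N/b}\,L^{-5/2}$.

Case 2: $b>q$. Take $\theta=c_0\sqrt N(bq)^{-1/4}L^{-5/2}$ and $\Sigma=\phi\phi^\top-\Omega$, where

$$
\Omega=\frac{xx^\top\otimes I\otimes I}{pq}+\frac{I\otimes yy^\top\otimes I}{nq}+\frac{I\otimes I\otimes zz^\top}{np}-\frac{2I}{N}\ \preceq\ \frac{3q}{N}I .
$$

In both cases $\theta=c_0\Psi(b)L^{-5/2}\le\sqrt N$.

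In Case 2, write $X=xx^\top-I/n$, $Y=yy^\top-I/p$ and $Z=zz^\top-I/q$. Then

$$
\Sigma=X\otimes Y\otimes Z+X\otimes Y\otimes \tfrac Iq+X\otimes\tfrac Ip\otimes Z+\tfrac In\otimes Y\otimes Z .
$$

This is an orthogonal projection of $\phi\phi^\top$, so $\|\Sigma\|_F\le1$. The four terms are uncorrelated. For a fixed matrix $Q$ we have $\mathbb E\langle Q,X\rangle^2\le2\|Q\|_F^2/n^2$, and likewise for $Y$ and $Z$. By independence,

$$
(3.3)\qquad \mathbb E_\phi\langle Q,\Sigma\rangle^2\le \frac{16q}{N^2}\|Q\|_F^2\qquad\text{for every }Q\in\mathbb R^{N\times N}.
$$

We also use hypercontractivity [18, Chapter 9]. A polynomial $F$ of degree $d$ in independent signs, with values in a Hilbert space, satisfies $\|F\|_r\le r^{d/2}\|F\|_2$ for $r\ge2$. Taking $r=4L$ gives

$$
(3.4)\qquad \mathbb P\big(\|F\|>e(4L)^{d/2}\|F\|_2\big)\le e^{-4L}.
$$

*Step 2: one factor.* Fix $A=A_i$. We show that $\mathbb E[A\omega_\theta]\succeq-I$, except with probability at most $e^{-4L}$ over $\phi$.

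The operator $P_\tau$ is self-adjoint and $P_\tau\omega_\theta=\omega_{\theta e^{-\tau}}$. Hence (3.1) gives

$$
(3.5)\qquad \mathbb E[A\omega_\theta]=\sum_sc_s\,\mathbb E[f_s^2\omega_{\theta_s}]+\mathbb E[R\,\omega_{e\theta}],\qquad \theta_s=\theta e^{(s+1)/t}\le e\theta .
$$

The last term has norm at most $10Ne^{-4L}\le1/4$. Define matrices, independent of $\phi$, by

$$
J_k=\sum_sc_s\theta_s\,\mathbb E[f_s\,\partial_kf_s],\qquad J_{kl}=\sum_sc_s\theta_s^2\,\mathbb E[f_s\,\partial_k\partial_lf_s].
$$

By (3.2), the map $u\mapsto(\sqrt{c_s}f_su)_s$ into a direct sum of $L^2$ spaces is a contraction. Its adjoint sends $(\sqrt{c_s}\theta_s\partial_kf_s\,u)_s$ to $J_ku$, and similarly for $J_{kl}u$. Summing over the indices and over an orthonormal basis of vectors $u$, we obtain

$$
(3.6)\qquad \sum_k\|J_k\|_F^2\le C\theta^2Db,\qquad \sum_{k,l}\|J_{kl}\|_F^2\le C\theta^4D^2b .
$$

In Case 1, Gaussian integration by parts gives

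$$
\sum_sc_s\mathbb E[f_s^2\omega_{\theta_s}]=\sum_sc_s\mathbb Ef_s^2+J(\phi)+J(\phi)^\top,\qquad J(\phi)=\sum_k\phi_kJ_k .
$$

By (3.6) and (3.4) with $d=3$, outside the exceptional event,

$$
\|J(\phi)\|_F\le CL^{3/2}\theta\sqrt{Db/N}\le Cc_0 .
$$

In Case 2, integration by parts gives, for $f=f_s$ and $\vartheta=\theta_s$,

$$
\begin{aligned}
\mathbb E[f^2\omega_\vartheta]={}&\mathbb E(f+\vartheta\,\partial_\phi f)^2-\vartheta^2\sum_{k,l}\Omega_{kl}\,\mathbb E[\partial_kf\,\partial_lf]\\
&+\tfrac12\vartheta^2\sum_{k,l}\Sigma_{kl}\,\mathbb E\big[f\,\partial_k\partial_lf+(\partial_k\partial_lf)f\big].
\end{aligned}
$$

Multiply by $c_s$ and sum over $s$. The first terms are positive semidefinite. By (3.2) and the bound on $\Omega$, the second terms sum to a matrix $\succeq-C\theta^2(Dq/N)I$. Since $q<\sqrt{bq}$, this is $\succeq-Cc_0^2I$.

The third terms sum to the symmetric part of $\sum_{k,l}\Sigma_{kl}J_{kl}$, which has degree at most six in the signs. By (3.3), (3.6) and (3.4), outside the exceptional event its Frobenius norm is at most

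$$
CL^3\theta^2D\sqrt{bq}/N\le Cc_0^2 .
$$

In either case, (3.5) proves the claim once $c_0$ is small.

*Step 3: conclusion.* Put $h_1=\mathbb E[hG]$ and $h_2=\mathbb E[h(GG^\top-I)]$. Then

$$
\mathbb E[M(G,\phi)\,\omega_\theta]=w-\theta+\theta\langle h_1,\phi\rangle+\tfrac12\theta^2\langle h_2,\Sigma\rangle .
$$

Bessel's inequality gives $\|h_1\|\le Cw$ and $\|h_2\|_F\le Cw$. We have $\theta^2\le N$, and in Case 2 also $\theta^2\le N/q$. With (3.3), the last two terms therefore have $L^2$ norm at most $Cw$ over $\phi$. So $\mathbb E[M\omega_\theta]\le Cw-\theta$ with probability at least $3/4$.

Since $(m+1)e^{-4L}<1/4$, some $\phi$ satisfies both this inequality and the claim of Step 2 for all $i$. For this $\phi$ we have $0\le M\le2h$ and $\|\omega_\theta-1\|_2\le2N$. Thus (2.2) with $\beta=1$ gives $\mathbb E[M\omega_\theta]\ge-Cw$. Hence $\theta\le Cw$. $\square$

*Remark.* The bound on $\rho$ also holds for the other two cubic problems. Consider a relaxation of the one-spherical problem in dimension $n+p+q$. Project it on the entries $x_iy_jz_k$ and multiply by $3^{3/2}$. The result is a relaxation of (1.1) of the same type and with no larger ratio, because $\max\{\mathcal Cxyz:\|(x,y,z)\|=1\}=3^{-3/2}\|\mathcal C\|$. For the two-spherical problem in dimensions $n+p$ and $q$, multiply by $2$ instead.

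## 4. Relaxations that attain the bound

Both constructions below partition the tensor, as in [16]. The first works for every tensor.

**Theorem 4.1.** *For $2\le b\le p+1$ there is a relaxation $K$ of type $(N+1,b)$ with*

$$
\rho(K)\le\sqrt{n\lceil p/(b-1)\rceil}\le2\sqrt{np/b}.
$$

*Proof.* Split $\{1,\dots,p\}$ into $r=\lceil p/(b-1)\rceil$ sets $J$ of size at most $b-1$. Let $U_{iJ}$ be the corresponding $|J|\times q$ submatrix of the $i$th slice of $U$. With $\|\cdot\|_*$ the nuclear norm, put

$$
K=\Big\{U:\ \sum_{i,J}\|U_{iJ}\|_*\le\sqrt{nr}\Big\}.
$$

The Cauchy–Schwarz inequality shows that $K$ contains every $x\otimes y\otimes z$ with unit factors. Also

$$
h_K(\mathcal C)=\sqrt{nr}\,\max_{i,J}\|\mathcal C_{iJ}\|\le\sqrt{nr}\,\|\mathcal C\|.
$$

For a matrix $V$ with columns $v_k$,

$$
2\|V\|_*=\min\Big\{\operatorname{tr}P+\sum_kt_k:\ \begin{pmatrix}P&v_k\\ v_k^\top&t_k\end{pmatrix}\succeq0\ \text{ for all }k\Big\}.
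$$

Hence $K$ has type $(nrq+1,b)$. $\square$

For $b=p+1$ this is exactly the bound of [24, Theorem 5.1]. Since $\Psi(b)\ge\sqrt{N/b}$, Theorem 3.1 gives the following.

**Corollary 4.1.** *Let $2\le b\le p+1$ and $m\ge N+1$. The best worst-case ratio of a relaxation of type $(m,b)$ lies between $c\sqrt{np/b}\,L^{-5/2}$ and $2\sqrt{np/b}$.*

The second construction applies the bi-quadratic relaxation to subtensors. Its analysis uses the rearrangement of indices from [13].

**Theorem 4.2.** *For $2\le b\le np$ there is a relaxation $K$ of type $(N,b)$ with $w(K)\le C\,\Psi(b)\sqrt{\log N}$.*

*Proof.* Choose integers $s_1\le n$ and $s_2\le p$ with $b/4\le s_1s_2\le b-1$. Partition the pairs $(i,j)$ into $r\le16np/b$ rectangles $E$ with sides at most $s_1$ and $s_2$. Let $u_{Ek}$ be the vector $(U_{ijk})_{(i,j)\in E}$.

Let $K$ consist of the tensors $U$ for which there are symmetric matrices $X^E$ and scalars $\zeta_k$ with

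$$
\begin{pmatrix}X^E&u_{Ek}\\u_{Ek}^\top&\zeta_k\end{pmatrix}\succeq0,\qquad X^E_{ij,i'j'}=X^E_{ij',i'j},\qquad \sum_E\operatorname{tr}X^E=\sum_k\zeta_k=1 .
$$

There are $rq\le N$ blocks. The choice $X^E_{ij,i'j'}=x_iy_jx_{i'}y_{j'}$ and $\zeta_k=z_k^2$ shows that $K$ is a relaxation.

Let $G_{Ek}$ be the submatrix of $G$ indexed by $E$ and $k$, and let $g_{Ek}$ be the same array viewed as a vector. By the Cauchy–Schwarz inequality, every $U\in K$ satisfies

$$
\langle G,U\rangle^2\le r\sum_{E,k}g_{Ek}^\top X^Eg_{Ek}=r\sum_{E,k}\langle X^E,Y_{Ek}\rangle .
$$

Here $Y_{Ek}$ is the self-adjoint operator $V\mapsto G_{Ek}V^\top G_{Ek}$, and the equality uses the extra symmetry of $X^E$. Put $S_k=\bigoplus_E(Y_{Ek}-I)$. Then

$$
h_K(G)^2\le r\Big(q+\Big\|\sum_kS_k\Big\|\Big).
$$

A direct calculation gives $\mathbb EY_{Ek}=I$, $\mathbb EY_{Ek}^2=(|E|+2)I$ and $\|Y_{Ek}\|=\|G_{Ek}\|^2$. The $S_k$ are independent and centered, of order $np$. By [23],

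$$
\mathbb E\Big\|\sum_kS_k\Big\|\le C\sqrt{\log N}\,\Big\|\sum_k\mathbb ES_k^2\Big\|^{1/2}+C\log N\,\big(\mathbb E\max_k\|S_k\|^2\big)^{1/2}.
$$

We have $\|\sum_k\mathbb ES_k^2\|\le qb$. Gaussian concentration gives

$$
\big(\mathbb E\max_k\|S_k\|^2\big)^{1/2}\le C(s_1+s_2+\log N)\le C\sqrt{qb}.
$$

Therefore $w(K)^2\le C(np/b)\big(q+\sqrt{qb}\,\log N\big)\le C\Psi(b)^2\log N$. $\square$

**Corollary 4.2.** *Let $2\le b\le np$ and $m\ge N$. The best value of $w(K)$ over relaxations of type $(m,b)$ lies between $c\Psi(b)L^{-5/2}$ and $C\Psi(b)\sqrt{\log N}$.*

For example, let $n=p=q$ and let $m$ be polynomial in $n$. For fixed $0<\delta\le1/4$, the ratio $n^{1/2-\delta}$ requires a block of order $n^{1+4\delta-o(1)}$. On Gaussian tensors, order $n^{1+4\delta}$ attains this ratio up to a logarithmic factor.

## 5. High accuracy and the positive semidefinite cone

The exact methods and approximation schemes of [24, Sections 3 and 4] work with whole slices. We now show that large matrices cannot be avoided at high accuracy, even for tensors with one nonzero slice. No logarithmic factor is lost here.

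The test polynomial is again of second order. The corresponding idea for rectangles in communication complexity appears in [4, 9]. The averaging over directions in Step 3 below is related to the method of [19].

**Lemma 5.1.** *Let $v,x$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $A(v)$ have order $b$, with $\mathbb EA=I$ and $0\preceq A\preceq e^HI$. Fix $s\in\mathbb R$ and put*

$$
\omega_x(v)=(s-\langle x,v\rangle)^2-\|x\|^2-\|v\|^2+d .
$$

*For every $t\ge0$, with probability at least $1-3e^{-t}$ over $x$,*

$$
\mathbb E_v[A\,\omega_x]\succeq-C(H+b+t)I .
$$

*Proof.* Let $\psi(\lambda)=\lambda-\log(1+\lambda)$. This function is convex and nonnegative, and it vanishes at $0$.

*Step 1: entropy.* For $u\in\mathbb R^b$ put $T_u=\mathbb E[(u^\top Au)(vv^\top-I)]$. For a unit vector $u$, the function $u^\top Au$ is a density with respect to the Gaussian measure, and its relative entropy is at most $H$. A centered Gaussian law maximizes entropy for a given second moment matrix. Hence

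$$
(5.1)\qquad \operatorname{tr}\psi(T_u)\le2H .
$$

Since $\lambda\le2\psi(\lambda)+1$, every orthogonal projector $Q$ satisfies

$$
(5.2)\qquad \operatorname{tr}(QT_u)\le4H+\operatorname{rank}Q .
$$

Let $\bar T$ be the average of $T_u$ over the unit sphere. By convexity it also satisfies (5.1). So its eigenvectors with eigenvalue above $1$ span a space of dimension at most $2H/\psi(1)\le7H$. Let $\Pi$ be the projector on the orthogonal complement of this space.

Write $x_2=\Pi x$ and $x_1=x-x_2$. These vectors are independent. With probability at least $1-e^{-t}$ we have $\|x_1\|^2\le C(H+t)$. Fix such an $x_1$.

*Step 2: removing a subspace.* In the space of square integrable $\mathbb R^b$-valued functions of $v$, let

$$
V=\{(s-\langle x_1,v\rangle)A^{1/2}u':\ u'\in\mathbb R^b\}.
$$

Define the symmetric matrix $\Gamma_u$ by letting $y^\top\Gamma_uy$ be the squared norm of the projection of $\langle y,v\rangle A^{1/2}u$ on $V$. For a unit vector $u$ we have $\operatorname{rank}\Gamma_u\le b$ and $0\preceq\Gamma_u\preceq I+T_u$. By (5.2), $\operatorname{tr}\Gamma_u\le4H+2b$.

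Put $S_u=\Pi(T_u-\Gamma_u)\Pi$, so that $S_u\succeq-I$. Projecting on $V^\perp$ gives

$$
\begin{aligned}
u^\top\mathbb E_v[A\omega_x]u&=\mathbb E_v\big\|(s-\langle x,v\rangle)A^{1/2}u\big\|^2-\|x\|^2-\operatorname{tr}T_u\\
&\ge x_2^\top S_ux_2-\|x_1\|^2-\operatorname{tr}T_u .
\end{aligned}
$$

By (5.2),

$$
\operatorname{tr}T_u-\operatorname{tr}S_u=\operatorname{tr}((I-\Pi)T_u)+\operatorname{tr}(\Pi\Gamma_u)\le15H+2b .
$$

The matrix $S_u$ is quadratic in $u$. So there is a symmetric matrix $Y$ of order $b$ with

$$
u^\top Yu=x_2^\top S_ux_2-\operatorname{tr}S_u .
$$

It remains to show that $\lambda_{\min}(Y)\ge-C(H+b+t)$ with probability at least $1-2e^{-t}$.

*Step 3: the lower tail.* The compression $\Pi T_u\Pi$ satisfies (5.1). The matrix $S_u$ arises from it by subtracting a positive semidefinite matrix of rank at most $b$. By interlacing, we can discard at most $b$ eigenvalues of $S_u$, all in $[-1,0]$, so that each remaining one lies between $0$ and a distinct eigenvalue of $\Pi T_u\Pi$. Therefore

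$$
(5.3)\qquad \operatorname{tr}\psi(S_u/2)\le H+b .
$$

A Gaussian integral now gives

$$
\mathbb E_{x_2}e^{-u^\top Yu/4}=\exp\big(\tfrac12\operatorname{tr}\psi(S_u/2)\big)\le e^{H+b}.
$$

So, with probability at least $1-e^{-t}$, the average of $e^{-u^\top Yu/4}$ over the unit sphere is at most $e^{H+b+t}$.

Let $u_0$ be a unit eigenvector for $\lambda_{\min}(Y)$. The cap $\|u-u_0\|\le1/2$ has measure at least $5^{-b}$. By Jensen's inequality, the mean of $u^\top Yu$ on this cap is at least $-C(H+b+t)$. By symmetry, the mean of $uu^\top$ on the cap is $\alpha u_0u_0^\top+\gamma I$. Since $\langle u,u_0\rangle^2\ge3/4$ there, we may take $\alpha\ge1/2$ and $0\le\gamma\le1/(2b)$. Thus

$$
(5.4)\qquad \lambda_{\min}(Y)\ge-C(H+b+t)-\max\{\operatorname{tr}Y,0\}/b .
$$

*Step 4: the trace.* Let $\bar S$ be the average of $S_u$ over the unit sphere. Then $\operatorname{tr}Y/b=x_2^\top\bar Sx_2-\operatorname{tr}\bar S$. We have $-I\preceq\bar S\preceq\Pi\bar T\Pi\preceq I$, and $\bar S$ satisfies (5.3). Since $\psi(-\lambda)\le3\psi(\lambda)$ for $|\lambda|\le1/2$,

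$$
\mathbb E_{x_2}e^{\operatorname{tr}Y/(4b)}=\exp\big(\tfrac12\operatorname{tr}\psi(-\bar S/2)\big)\le e^{2(H+b)} .
$$

So $\operatorname{tr}Y/b\le C(H+b+t)$ with probability at least $1-e^{-t}$. Together with (5.4), this proves the lemma. $\square$

**Definition 5.1.** Let $0\le\epsilon\le1$. A convex set $K$ of symmetric $n\times n$ matrices of trace one is an *$\epsilon$-approximation* if it contains $xx^\top$ for every unit vector $x$, and every $X\in K$ satisfies $X\succeq-\epsilon I$.

Equivalently, $K$ lies between the set of trace-one positive semidefinite matrices and its dilate by the factor $1+n\epsilon$ about $I/n$. A constant factor thus corresponds to $\epsilon=O(1/n)$.

**Theorem 5.1.** *Every $\epsilon$-approximation of type $(m,b)$ satisfies*

$$
b+\log m\ \ge\ c\min\{n,1/\epsilon\}.
$$

*Conversely, for $1/n\le\epsilon\le1$ there are $\epsilon$-approximations of type $(n^4+1,\lceil1/\epsilon\rceil)$ and of type $(n^2e^{C/\epsilon},1)$.*

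*Proof.* By passing to a principal submatrix we may assume $\epsilon\le1/n$. Since $b\ge1$, we may also assume that $d=n-1$ is large. Put $\tau=4\sqrt d$ and $s=\sqrt d/2$. For $v,x\in\mathbb R^d$ write $\hat v=(\sqrt\tau,v)$ and $\hat x=(\sqrt\tau,x)$.

Apply Lemma 2.1 to $\hat v^\top X\hat v+\epsilon\|\hat v\|^2$, which is nonnegative on $K$. Take $\eta$ to be a small absolute constant, fixed below. At $X=\hat x\hat x^\top/\|\hat x\|^2$, multiplication by $\|\hat x\|^2$ shows that (2.2) holds for

$$
M(v)=(\tau+\langle v,x\rangle)^2+\epsilon(\tau+\|v\|^2)(\tau+\|x\|^2).
$$

Apply Lemma 5.1 to each factor, with $H=\log(3mb/\eta)$ and $t=\log(12(m+1))$. By a union bound and Chebyshev's inequality, there is an $x$ such that $\xi=\|x\|^2$ satisfies $|\xi-d|\le4\sqrt d$ and

$$
\mathbb E[A_i\omega_x]\succeq-\beta I\quad\text{for all }i,\qquad \beta\le C(H+b+t).
$$

For this $x$,

$$
\mathbb EM=\tau^2+\xi+\epsilon(\tau+d)(\tau+\xi)\le(18+o(1))d .
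$$

Write $\omega_x=s^2-2s\langle x,v\rangle+\langle vv^\top-I,xx^\top-I\rangle$. Integration by parts gives

$$
\begin{aligned}
\mathbb E[M\omega_x]&=s^2\,\mathbb EM-4s\tau\xi+2\xi^2-2\xi+2\epsilon(\tau+\xi)(\xi-d)\\
&\le\big(\tfrac92-8+2+o(1)\big)d^2\ \le\ -d^2 .
\end{aligned}
$$

Also $\|M\|_4\le Cd$ and $\|\omega_x-s^2\|_2\le Cd$. Fix $\eta$ so that the last term of (2.2) is at most $d^2/2$ in absolute value. Then (2.2) gives $19\beta d\ge d^2/2$. Since $\beta\le C(b+\log m)$, the lower bound follows.

For the first construction, let $P$ be a uniformly random orthogonal projector of rank $b=\lceil1/\epsilon\rceil$. For symmetric $X$,

$$
\mathbb E[PXP]=\frac{b\big((bn+n-2)X+(n-b)(\operatorname{tr}X)I\big)}{n(n-1)(n+2)} .
$$

By Carathéodory's theorem, a distribution on at most $n^4+1$ projectors satisfies the same identity. Require $\operatorname{tr}X=1$, and require $X$ to be positive semidefinite on the range of each of these projectors. Every $xx^\top$ is feasible, and the identity forces $X\succeq-I/b$.

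For the second construction, let $Y$ be symmetric and traceless, with largest eigenvalue $\lambda$. Let $g$ be a standard Gaussian vector. In an eigenbasis, $g^\top Yg=\lambda g_1^2+Q$, where $Q$ is independent of $g_1$ and has mean $-\lambda$.

The fourth moment of a centered Gaussian quadratic is at most a constant times its squared variance. Hence $Q\ge-\lambda$ with probability at least $c$. After reducing $c$, we may also require $\|g\|^2-g_1^2\le C_1n$ for a suitable constant $C_1\ge1$. If moreover $g_1^2\ge1+2C_1/\epsilon$, then

$$
(5.5)\qquad \frac{g^\top Yg}{\|g\|^2}\ge\frac{\lambda}{1+n\epsilon}.
$$

So (5.5) has probability at least $e^{-C/\epsilon}$. These events form a class of VC dimension at most $n^2$. By the net theorem of [10], some set $\mathcal N$ of at most $n^2e^{C/\epsilon}$ unit vectors meets all of them.

By separation, the polytope $\mathcal P=\operatorname{conv}\{gg^\top:g\in\mathcal N\}$ contains $(xx^\top+\epsilon I)/(1+n\epsilon)$ for every unit vector $x$. Hence $(1+n\epsilon)\mathcal P-\epsilon I$ is an $\epsilon$-approximation of type $(|\mathcal N|,1)$. $\square$

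For a constant factor, Theorem 5.1 gives $m=e^{\Omega(n)}$ whenever $b\le c'n$, where $c'>0$ depends only on that factor. In particular, the smallest linear program has size $e^{\Theta(n)}$. We finish by returning to the cubic problem.

**Corollary 5.1.** *Let $0\le\epsilon\le1$. Let $K$ be a relaxation of (1.1) of type $(m,b)$ such that $h_K(\mathcal C)\le(1+\epsilon)\|\mathcal C\|$ for every $\mathcal C$ with $c_{ijk}=0$ for $k>1$. Then $b+\log m\ge c\min\{n,1/\epsilon\}$.*

*Proof.* Let $K'$ consist of the symmetric $n\times n$ matrices $X$ of trace one such that $X\otimes e_1$, padded with zeros, lies in $K$. Then $K'$ has type $(m,b)$ and contains every $xx^\top$ with $\|x\|=1$.

For a unit vector $v$, the tensor $(I-vv^\top)\otimes e_1$ has spectral norm $1$. So $1-v^\top Xv\le1+\epsilon$ for all $X\in K'$. Thus $K'$ is an $\epsilon$-approximation, and Theorem 5.1 applies. $\square$
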